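# A tight worst-case bound on the number of boxes needed in a box-coverage with a fixed number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
A box-coverage of the nondominated set of a multi-objective optimization problem is the union of all boxes spanned by a lower and an upper bound. We ask how many of these boxes are needed. Let the number $m\ge 3$ of objectives be fixed, and let the bounds be the local lower and upper bounds of $n$ points. In the worst case there are $\Theta(n^{2\lfloor m/2\rfloor})$ boxes, none of which contains another. We show that $O(n^{\lfloor m/2\rfloor})$ of them always have the same union, and that this order is optimal in the worst case. A partition of this size can be computed in time $O(n^{\lfloor m/2\rfloor}\log n)$. The proof applies to Boolean combinations of a fixed number of unions of orthants. For odd $m\ge5$ it lowers the exponent $m/2$ given by known constructions to $(m-1)/2$. For three objectives and arbitrary finite bound sets $L$ and $U$, at most $19(|L|+|U|)$ boxes are needed, whereas no such linear bound holds for more objectives.

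**Keywords** Multi-objective optimization · Enclosure · Box-coverage · Local upper bounds · Box decomposition

**Mathematics Subject Classification** 90C29 · 52C45 · 68U05

## 1 Introduction

The nondominated set of a continuous multi-objective optimization problem can rarely be computed exactly. One way to approximate it is to enclose it between a set $L$ of lower bounds and a set $U$ of upper bounds [12]. The resulting enclosure, or box-coverage, is the union of all boxes $[l,u]$ with $l\in L$, $u\in U$ and $l\le u$. See [11] for a recent introduction.

Eichfelder and Warnow [13] compute such a coverage by taking for $U$ the local upper bounds from [16] and for $L$ their mirror images, the local lower bounds. Both are generated by update points obtained from scalarizations. Dächert and Teichert [9] work with the same kind of boxes. A main argument for boxes in [13] is that they are convenient for later computations, such as the comparison of two approximations.

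However, the boxes are indexed by pairs of bounds, and they overlap. We will see that for $m\ge3$ objectives their number can be of the order of the square of the largest possible number of bounds. None of them is contained in another, so a test for inclusion removes nothing. This raises the question of how many of the boxes are needed to obtain exactly the same set. To the best of our knowledge, this question has not been studied.

The answer is known if there is only one lower bound. For fixed $m$, a set of $n$ points has $O(n^{\lfloor m/2\rfloor})$ local upper bounds, and this order is attained [15,16]. For $m=3$ there are at most $2n+1$, see [8]. The dominated region and its complement have corresponding partitions into boxes, which are used for hypervolume computations [15,17,20]. These constructions rely on all orthants pointing in the same direction. An enclosure is the complement of a union of orthants of two opposite directions.

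Unions of orthants of different directions are studied in computational geometry, often as unions of congruent cubes. Their boundary has complexity $O(n^{\lfloor m/2\rfloor})$, see [2]. This alone does not bound the number of boxes, since an axis-parallel polyhedron in $\mathbb R^3$ with $n$ vertices can require $\Omega(n^{3/2})$ boxes, cf. [19].

The best general bound that we are aware of comes from the partition of Overmars and Yap [18]. It has $O(n^{m/2})$ parts, and on each part every orthant is trivial or acts as a halfspace. This gives $O(n^{m/2})$ boxes, which settles even $m$ and leaves a gap of $\sqrt n$ for odd $m$. More is known for $m=3$. Chew et al. [7] split a union of $n$ congruent cubes into $O(n)$ boxes. For the complement, Agarwal, Sharir and Steiger [1] obtain $O(n\log n)$ boxes, and a linear bound is mentioned without a separate proof in the introduction of [5].

In this paper, we close the gap in every fixed dimension. Our main result, which we call Partition Theorem, concerns Boolean combinations of a fixed number of unions of orthants, with $n$ orthants in total. Every such set splits into $O(n^{\lfloor m/2\rfloor})$ products of intervals. Hence, this many of the boxes of a coverage suffice, and intersections and differences of coverages have descriptions of the same size. For odd $m\ge5$ this improves the exponent. For $m=3$ we give a complete proof of the linear bound, with an explicit constant for enclosures, but in view of [5] we claim no priority for its order of growth.

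Two tools are borrowed. For $m=3$ we repeatedly delete independent sets of simple pieces, as in the hierarchy of Dobkin and Kirkpatrick [10]; see [6] for a related linear bound for the region between two convex polyhedra. For $m\ge4$ we cut the space until most orthants depend on only two coordinates, as in the volume algorithms of Bringmann [3] and Chan [4]. Those algorithms handle the resulting planar staircases without decomposing the set into boxes. Our main new step shortens these staircases by removing pieces that are problems of dimension $m-2$.

Section 2 fixes the notation and reduces the question to a finite grid. Section 3 treats three objectives. In Sect. 4 we present the general algorithm and prove the Partition Theorem. The instances in Sect. 5 show that the orders of growth cannot be improved.

## 2 Notations and definitions

Throughout, $m\ge2$ is fixed and $k:=\lfloor m/2\rfloor$. We write $[m]:=\{1,\dots,m\}$, $e^i$ for the unit vectors and $e$ for their sum. The relations $\le$ and $<$ and the maximum $y\vee y'$ are taken in each component, and $[l,u]:=\{y\in\mathbb R^m\mid l\le y\le u\}$. Running times count a comparison of real numbers as one step.

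We consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$

with $m$ objectives, and a box $B=[z,Z]$ with $f(S)\subseteq\operatorname{int}(B)$. The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$.

**Definition 2.1** For finite sets $L,U\subseteq\mathbb R^m$, the box-coverage given $L$ and $U$ is

$$\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)=\bigcup_{l\in L,\ u\in U,\ l\le u}[l,u]. \tag{2.1}$$

It is an enclosure if it contains $\mathcal N$. Its width $w(\mathcal A)$ is the largest value of $\min_i(u_i-l_i)$ among the boxes in (2.1), see [12].

We introduce local bounds by their characterization as extreme elements, see [16].

**Definition 2.2** Let $N\subseteq\operatorname{int}(B)$ be finite. The local upper bound set $U(N)$ consists of the maximal elements of $B\setminus(N+\operatorname{int}\mathbb R^m_+)$. The local lower bound set $L(N)$ consists of the minimal elements of $B\setminus(N-\operatorname{int}\mathbb R^m_+)$.

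The algorithm in [13] maintains $U=U(N^1)$ and $L=L(N^2)$ for two possibly different sets of update points. By compactness, each point of the first set in Definition 2.2 lies below a maximal one, and each point of the second lies above a minimal one. Therefore,

$$\mathcal A(L(N^2),U(N^1))=B\setminus\big((N^1+\operatorname{int}\mathbb R^m_+)\cup(N^2-\operatorname{int}\mathbb R^m_+)\big). \tag{2.2}$$

Our upper bounds need neither general position nor the inclusion $\mathcal N\subseteq\mathcal A$.

**Definition 2.3** A cell is a product of $m$ nonempty intervals of any kind, including single points and unbounded intervals. We denote by $\operatorname{par}(X)$ the least number of pairwise disjoint cells with union $X$. By $\operatorname{cov}(L,U)$ we denote the least number of boxes from (2.1) with union $\mathcal A(L,U)$.

**Lemma 2.4** *Every cell contained in $\mathcal A(L,U)$ is contained in one of the boxes in (2.1). In particular, $\operatorname{cov}(L,U)\le\operatorname{par}(\mathcal A(L,U))$.*

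*Proof* Since $\mathcal A(L,U)$ is compact, it contains the closure $[a,b]$ of the cell. Choose $l\in L$ with $l\le a$ and $u\in U$ with $b\le u$. □

Hence, it is enough to construct partitions. An *orthant* is a product of $m$ sets, each of which is $\mathbb R$ or an open or closed half-line of either direction.

Finitely many orthants can be transferred to a grid. Let $\xi_1<\dots<\xi_\nu$ be the endpoints that occur in one coordinate. Map $\xi_j$ to $2j$, and map the remaining open intervals, in order, to $1,3,\dots,2\nu+1$. Doing this in each coordinate maps $\mathbb R^m$ onto a *grid box* $Q=[a,b]\cap\mathbb Z^m$. The preimage of each grid box in $Q$ is a cell, so partitions of subsets of $Q$ can be pulled back. On the grid, $\operatorname{par}$ refers to partitions into grid boxes, which we simply call boxes.

Each orthant is the preimage of a grid orthant. This is a set given by at most one condition $y_i\ge\tau$ or $y_i<\tau$ per coordinate, with a *threshold* $\tau\in\mathbb Z$. *Cutting* a box at $\tau$ in coordinate $i$ separates the points with $y_i<\tau$ from those with $y_i\ge\tau$. An orthant is *active* in coordinate $i$ on a box with corners $a\le b$ if it has a threshold $\tau$ in that coordinate with $a_i<\tau\le b_i$. Otherwise, on this box, membership in the orthant does not depend on $y_i$.

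**Definition 2.5** Fix $s\in\mathbb N$. A set $X\subseteq\mathbb Z^m$ has a description of size at most $n$ if

$$X=(Q\cap G_1\cap\dots\cap G_{s'})\setminus G_0,$$

where $Q$ is a grid box, $0\le s'\le s$, and $G_0,\dots,G_{s'}$ are unions of at most $n$ orthants in total. We denote by $b_m(n)$ the maximum of $\operatorname{par}(X)$ over all such sets.

Cutting at all thresholds shows that $b_m(n)\le(n+1)^m$.

## 3 Computing a partition for three objectives

In this section, $Q\subseteq\mathbb Z^3$ is a grid box. For $V\subseteq Q$ we write

$${\uparrow}V:=\{y\in Q\mid y\ge v\text{ for some }v\in V\}.$$

A *staircase* is a set that has this form after reversing some of the coordinate axes. The elements of $V$ are its *generators*. The first lemma is known, see [8,20]. We include a proof that allows equal coordinates.

**Lemma 3.1** *Let $V\subseteq Q$ have $\nu$ elements. Then $Q\setminus{\uparrow}V$ can be partitioned into at most $2\nu+1$ boxes in time $O(1+\nu\log(\nu+1))$. In particular, it is a staircase with at most $2\nu+1$ generators.*

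*Proof* Sweep through $Q$ in the direction $e^3$ and process the generators one at a time. We store the current section as a list of adjacent columns. These are rectangles that start at the smallest value of $y_2$, with nonincreasing heights as $y_1$ increases. Initially there is one column.

A generator $v$ removes the quadrant $y_1\ge v_1$, $y_2\ge v_2$. The columns meeting it are consecutive. What remains of them forms at most two columns, one with $y_1<v_1$ and one with $y_1\ge v_1$ and $y_2<v_2$. So at most $2\nu+1$ columns are ever created. Each column, together with the range of $y_3$ during which it is present, gives a possibly empty box. A balanced search tree gives the running time.

Finally, $Q\setminus{\uparrow}V$ is closed downwards in $Q$, so the upper corners of the boxes generate it. □

We will delete generators and collect the parts that are lost. The *private region* of $v\in V$ is

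$$R(v):={\uparrow}\{v\}\setminus{\uparrow}(V\setminus\{v\}).$$

Let $M(v)$ be the set of minimal elements of ${\uparrow}\{v\}\setminus R(v)$. Each of them equals $v\vee v'$ for some $v'\in V\setminus\{v\}$. We call $x\in M(v)$ a *notch* if it differs from $v$ in at least two coordinates, and we denote the number of notches by $g(v)$. If $R(v)$ is empty, then $M(v)=\{v\}$ and $g(v)=0$.

That private regions have linear total complexity is known from hypervolume contributions [14]. What we need in addition is the first statement of the next lemma.

**Lemma 3.2** *For every $V\subseteq Q$ the following hold.*

1. *An axis-parallel line meets at most one private region.*
2. $\sum_{v\in V}g(v)\le3|V|$.
3. $|M(v)|\le g(v)+3$ *and* $\operatorname{par}(R(v))\le2g(v)+1$ *for all $v\in V$.*

*Proof* Let $y\in R(v)$ and $y'\in R(v')$ lie on an axis-parallel line, say with $y\le y'$. Then $v\le y'$, and hence $v=v'$.

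For the second statement, let $x=v\vee v'$ be a notch of $v$. Choose $i<j$ with $x_i>v_i$ and $x_j>v_j$. Then $x_i=v'_i$ and $x_j=v'_j$. By the minimality of $x$, we have $x-e^i\in R(v)$. Thus, $R(v)$ meets the line

$$\{y\mid y_i=v'_i-1,\ y_j=v'_j\}. \tag{3.1}$$

By the first statement, the triple $(v',i,j)$ determines $v$. It also determines $x$, because two different elements of $M(v)$ cannot agree in two coordinates. There are $3|V|$ such triples.

For the last statement we may assume $R(v)\neq\emptyset$. At most three elements of $M(v)$ differ from $v$ in just one coordinate. Removing their orthants from ${\uparrow}\{v\}$ leaves a box, which contains all notches. Apply Lemma 3.1 to this box and the notches. □

This already answers our question for three objectives.

**Theorem 3.3** *For all finite sets $L,U\subseteq\mathbb R^3$ we have*

$$\operatorname{cov}(L,U)\le\operatorname{par}(\mathcal A(L,U))\le19\,(|L|+|U|).$$

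*Proof* We pass to the grid and use induction on $|L|+|U|$. There is nothing to show if one of the sets is empty. By symmetry, assume $|L|\ge|U|\ge1$. Lemma 3.1, with all axes reversed, gives a set $V'$ with $|V'|\le2|U|+1$ such that ${\uparrow}V'$ consists of the points below no element of $U$. Then $\mathcal A={\uparrow}L\setminus{\uparrow}V'$.

An element of $L\cap V'$ can be deleted from $L$ without changing $\mathcal A$. So assume that the two sets are disjoint, and put $V:=L\cup V'$. Deleting $l$ from $L$ removes from $\mathcal A$ exactly the private region $R(l)$ with respect to $V$.

We have $|V|\le3|L|+1$. If $|L|\ge4$, then $\sum_{l\in L}g(l)\le9|L|+3<10|L|$. If $|L|\le3$, then $g(l)\le|V|-1\le9$ for all $l$. In both cases, some $l\in L$ has $g(l)\le9$, and so $\operatorname{par}(R(l))\le19$. The induction hypothesis for $L\setminus\{l\}$ and $U$, together with Lemma 2.4, completes the proof. □

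The induction in Sect. 4 requires staircases of all directions.

**Lemma 3.4** *Let $d$ be fixed, and let $T_1,\dots,T_d\subseteq Q$ be staircases with at most $n\ge2$ generators in total. Then $X:=T_1\cap\dots\cap T_d$ can be partitioned into $O(n)$ boxes in time $O(n\log n)$.*

*Proof* We proceed in rounds until some staircase has no generator. In each round, we renumber and reflect so that $T_1={\uparrow}V$ has the most generators.

Draw the three axis-parallel lines through each generator of $T_2,\dots,T_d$. Let $h(v)$ count, with multiplicity, those that meet $R(v)$. By Lemma 3.2,

$$\sum_{v\in V}\big(g(v)+h(v)\big)\le3d\,|V|.$$

Hence, at least half of the elements of $V$ satisfy $g(v)+h(v)\le6d$. We call them *light*.

Let $v$ be light. Split $R(v)$ into at most $12d+1$ boxes, and let $Q'$ be one of them. If a generating orthant of $T_2,\dots,T_d$ is active in two coordinates on $Q'$, then one of its lines meets $Q'$. There are at most $6d$ such orthants. Every other one misses $Q'$, contains it, or acts on it as a halfspace. Of those, at most three per staircase are needed. So $X\cap Q'$ is determined by at most $9d$ orthants, and

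$$\operatorname{par}(X\cap R(v))\le(12d+1)(9d+1)^3. \tag{3.2}$$

For each light $v$ and each $x\in M(v)$, choose one $v'\ne v$ with $x=v\vee v'$ and call it a *guard* of $v$. Each light generator has at most $6d+3$ guards. Join two light generators if one is a guard of the other. Every subgraph of this graph has average degree at most $12d+6$. Choosing vertices of least degree greedily gives an independent set $I$ with $|I|\ge|V|/(24d+14)$.

For $v\in I$, the set ${\uparrow}\{v\}\setminus R(v)$ is covered by the orthants of its guards, and these are not in $I$. Replacing $V$ by $V\setminus I$ therefore removes from $X$ exactly the disjoint sets $X\cap R(v)$, $v\in I$. We output their partitions and start the next round. By (3.2), the total number of boxes is $O(n)$.

It remains to bound the running time. The basic query asks for the first two generating orthants of a staircase that a given axis-parallel line enters. After a reflection, these are the two generators with the smallest value in one coordinate, among those satisfying upper bounds in the other two. A sweep with a search tree for prefix minima answers $O(n)$ queries in time $O(n\log n)$.

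A query tells which private region a line meets. The lines (3.1) and the lines through the elements of $V$ thus give $O(n)$ candidates for the elements of all sets $M(v)$, and the same kind of sweep selects the minimal ones. The relevant halfspaces on a box $Q'$ are found by queries along its edges. So a round takes time $O(n\log n)$, where $n$ is the current number of generators. This number drops by a constant factor in each round. □

**Corollary 3.5** *For $m\in\{2,3\}$ and fixed $s$ we have $b_m(n)=O(n)$, and such a partition can be computed in time $O(n\log(2n))$.*

*Proof* Let $m=3$. On $Q$, each union $G_c$ in Definition 2.5 is a union of eight staircases. So $X$ is a disjoint union of at most $2^{8(s+1)}$ sets, each an intersection of these staircases or their complements. Apply Lemmas 3.1 and 3.4. For $m=2$, add a third coordinate with a single value. □

## 4 Computing a partition for more objectives

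We now construct the partition for $m\ge4$. The construction uses an integer $r$ that will depend only on $m$ and $s$.

### 4.1 Initialization

The first step is a cutting procedure of the kind used in [3,4,18].

**Lemma 4.1** *Given at most $n$ orthants, a grid box $Q$ can be partitioned into at most $(m^2r)^m$ boxes such that, on each of them, at most $\binom m3n/r^3$ orthants are active in three or more coordinates.*

*Proof* We treat the coordinates in order. After step $i$, the following will hold on every current box: for each $J\subseteq[i]$ with $|J|\le3$, at most $n/r^{|J|}$ orthants are active in all coordinates of $J$. This is clear for $i=0$.

In step $i$, consider a current box and a set $J\subseteq[i-1]$ with $|J|\le2$. Let $\mu\le n/r^{|J|}$ orthants be active in all coordinates of $J\cup\{i\}$. If $\mu>0$, sort their $i$-th thresholds with multiplicity and cut at those in the positions $\lceil j\mu/r\rceil$, $j\in[r-1]$. On each resulting slab, at most $\mu/r$ of these orthants are active in coordinate $i$.

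We make these cuts for all of the at most $m^2$ sets $J$ at once. This splits the box into at most $m^2r$ slabs. Cutting never makes an orthant active, so the claim for step $i$ follows. After step $m$, sum over the sets $J$ with $|J|=3$. □

Next, we collect the orthants that are active in at most two coordinates. Let $Q=[a,b]\cap\mathbb Z^m$. A *planar staircase* in the coordinates $i\ne j$ is a set that, after reversing none, one or both of these axes, has the form

$$P=\bigcup_{t=1}^{\nu}\{y\in Q\mid y_i\ge\alpha_t,\ y_j\ge\beta_t\}. \tag{4.1}$$

We allow $\nu=0$. We always discard redundant generators, so that

$$a_i\le\alpha_1<\dots<\alpha_\nu\le b_i\quad\text{and}\quad b_j\ge\beta_1>\dots>\beta_\nu\ge a_j.$$

The two coordinates and the two directions form the *type* of $P$. There are $p:=4\binom m2$ types. With $\alpha_{\nu+1}:=b_i+1$ and $\beta_0:=b_j+1$, we have

$$Q\setminus P=\bigcup_{t=0}^{\nu}\{y\in Q\mid y_i<\alpha_{t+1},\ y_j<\beta_t\}. \tag{4.2}$$

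So the complement is a planar staircase with at most one more generator.

**Lemma 4.2** *Let $X\subseteq Q$ have a description of size at most $n$ in which at most $n'$ orthants are active in three or more coordinates on $Q$. Then $X$ is a disjoint union of at most $(p+1)^s$ sets*

$$Y\setminus(P_1\cup\dots\cup P_p), \tag{4.3}$$

*where $Y\subseteq Q$ has a description of size at most $n'$ and $P_1,\dots,P_p$ are planar staircases. Each expression (4.3) uses at most $n+s$ orthants in total.*

*Proof* Discard the orthants that miss $Q$. Any remaining orthant that is active in at most two coordinates agrees on $Q$ with a planar staircase with one generator. Grouping these by type, we obtain

$$G_c\cap Q=P_{c,1}\cup\dots\cup P_{c,p}\cup H_c,$$

where $H_c$ is the union in $Q$ of the other orthants of $G_c$. For $c\ge1$, split this set into the $p+1$ disjoint parts

$$P_{c,t}\setminus\bigcup_{t'<t}P_{c,t'}\quad(t\in[p])\qquad\text{and}\qquad H_c\setminus\bigcup_{t\in[p]}P_{c,t}.$$

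Choosing one part for each $c\ge1$ splits $X$ into at most $(p+1)^s$ disjoint sets.

If a part of the first kind is chosen, then by (4.2) intersecting with $P_{c,t}$ is the same as removing a planar staircase. This adds at most one orthant for each $c$. Now unite all removed planar staircases of equal type, including those from $G_0$. Let $Y$ be the intersection of $Q$ with the chosen sets $H_c$, minus $H_0$. □

Note that (4.3) is again a description in the sense of Definition 2.5, as the planar staircases can be included in $G_0$.

### 4.2 Updating the staircases

After the initialization, the description of $Y$ is short, but the planar staircases may still be long. The next lemma shortens them. A long staircase has a gap between two consecutive steps on which only few orthants are active in its two coordinates. Over this gap, two dimensions can be removed from the problem.

**Lemma 4.3** *Let $X$ be given by (4.3) with at most $2n$ orthants in total. Suppose that one of its planar staircases $P$ has $\nu>n/r^3+1$ generators. Then there is a box $F\subseteq Q$ with the following properties.*

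1. *$P\cup F$ is a planar staircase of the same type with $\nu-1$ generators.*
2. *$X\cap F$ is a disjoint union of at most $9r^6$ sets. Each is the product of a rectangle and a subset of $\mathbb Z^{m-2}$ with a description of size at most $2n$.*

*Proof* Write $P$ as in (4.1) and consider the gaps

$$F_t:=\{y\in Q\mid\alpha_t\le y_i<\alpha_{t+1},\ \beta_{t+1}\le y_j<\beta_t\},\qquad t\in[\nu-1].$$

The union of $F_t$ and the orthants with indices $t$ and $t+1$ is $\{y\in Q\mid y_i\ge\alpha_t,\ y_j\ge\beta_{t+1}\}$. So every gap has the first property.

The ranges of the gaps in coordinate $i$ are pairwise disjoint, and so are their ranges in coordinate $j$. Hence, each orthant is active in coordinate $i$ on at most one gap, and likewise for $j$. Let $\mu_t$ and $\mu'_t$ count the orthants that are active on $F_t$ in the coordinates $i$ and $j$, respectively. Then $\sum_t(\mu_t+\mu'_t)\le4n$. Since $\nu-1>n/r^3$, some gap $F:=F_t$ satisfies $\mu_t+\mu'_t\le4r^3$.

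Cut $F$ at all these thresholds. This gives at most

$$(\mu_t+1)(\mu'_t+1)\le(2r^3+1)^2\le9r^6$$

boxes, on which no orthant is active in coordinate $i$ or $j$. For each such box, discard the orthants that miss it and omit these two coordinates from the others. This gives the description in $\mathbb Z^{m-2}$ required for the second property. □

### 4.3 Main algorithm

Define

$$K:=m^{2m}(p+1)^s\quad\text{and}\quad D:=\binom m3+2p.$$

For every $m\ge4$ we have $3k>m$. We can therefore fix $r$ so large that

$$Kr^m\left(\frac{D}{r^3}\right)^{k}\le\frac12. \tag{4.4}$$

In particular, $D<r^3$. The inequality $3k>m$ fails for $m=3$, which is why that case needed its own argument. Finally, let $n_0:=\max\{r^3,s\}$.

**Algorithm 1** Computing a partition

**Input:** A set $X\subseteq\mathbb Z^m$ with a description of size at most $n$
**Output:** A partition of $X$ into boxes

```
procedure PARTITION(X, m, n)
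  if m ≤ 3 then output the partition from Corollary 3.5 and return
  if n < n0 then cut at all thresholds, output the boxes in X and return
  for each box Q' from Lemma 4.1 do
    for each set X' of the form (4.3) in X ∩ Q' from Lemma 4.2 do
      while a planar staircase P of X' has more than n/r³ + 1 generators do
        Choose F as in Lemma 4.3
        for each product Rect × X'' in X' ∩ F do
          Output Rect × C for all boxes C from PARTITION(X'', m − 2, 2n)
        end for
        Replace P by P ∪ F, and thus X' by X' \ F
      end while
      Output the boxes from PARTITION(X', m, ⌊Dn/r³⌋)
    end for
  end for
end procedure
```

Each call uses the constants $r$, $D$ and $n_0$ that belong to its dimension.

### 4.4 Size of the partition and running time

**Lemma 4.4** *For fixed $m\ge2$ and $s$, Algorithm 1 partitions $X$ into $O(n^k)$ boxes in time $O(n^k\log(2n))$.*

*Proof* We use induction on $m$ and, for each $m$, on $n$. By Corollary 3.5, we may assume $m\ge4$. For $n<n_0$ the output is correct and has at most $n_0^m$ boxes.

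Let $n\ge n_0$. By Lemmas 4.1 and 4.2, the two outer loops split $X$ into at most $Kr^m$ disjoint sets $X'$. Each uses at most $n+s\le2n$ orthants. A run of the while loop outputs a partition of exactly the part that it removes from $X'$, and it lowers the number of orthants by one. So there are at most $2n$ runs. Afterwards, the description of $X'$ has size at most

$$\binom m3\frac n{r^3}+p\left(\frac n{r^3}+1\right)\le\frac{Dn}{r^3}<n.$$

Hence, the last call is valid, and the algorithm terminates with a partition of $X$.

Let $\hat b_m(n)\ge b_m(n)$ be the largest possible size of the output. We have shown that

$$\hat b_m(n)\le Kr^m\Big(\hat b_m\big(\lfloor Dn/r^3\rfloor\big)+18r^6\,n\,\hat b_{m-2}(2n)\Big). \tag{4.5}$$

By induction on $m$, there is a constant $C'$ with $\hat b_{m-2}(2n)\le C'n^{k-1}$ for all $n\ge1$. Put $C:=\max\{n_0^m,\,36Kr^{m+6}C'\}$. Then (4.4), (4.5) and induction on $n$ give

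$$\hat b_m(n)\le\tfrac12Cn^k+\tfrac12Cn^k=Cn^k.$$

The constructions in Lemmas 4.1 and 4.2 require only sorting. A gap as in Lemma 4.3 is found in time $O(n\log n)$ by locating all thresholds with binary search. So the running time satisfies (4.5) with an additional term $O(n^2\log n+n^k)$, which includes writing the boxes. As $k\ge2$, the same induction bounds it by $O(n^k\log(2n))$. □

We can now return to $\mathbb R^m$.

**Theorem 4.5** (Partition Theorem) *Let $m\ge2$ and $s\ge1$ be fixed. Let $G_1,\dots,G_s\subseteq\mathbb R^m$ be unions of orthants of arbitrary directions, with at most $n\ge2$ orthants in total. Then $\mathbb R^m$ can be partitioned into $O(n^{\lfloor m/2\rfloor})$ cells such that each $G_c$ is a union of some of these cells. The partition can be computed in time $O(n^{\lfloor m/2\rfloor}\log n)$.*

*Proof* Pass to the grid as in Sect. 2. For each $J\subseteq[s]$, the points that lie in $G_c$ exactly for $c\in J$ form a set with a description of size at most $n$. Apply Lemma 4.4 to these $2^s$ sets and pull the boxes back. □

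The next corollary answers our question. It also shows that a short list of boxes can represent all parts of the coverage that are too thick for a given tolerance.

**Corollary 4.6** *Let $m\ge2$ be fixed and $n\ge2$. Let $N^1,N^2\subseteq\operatorname{int}(B)$ satisfy $|N^1\cup N^2|\le n$, and put $L=L(N^2)$, $U=U(N^1)$ and $\mathcal A=\mathcal A(L,U)$.*

1. *We have $\operatorname{cov}(L,U)\le\operatorname{par}(\mathcal A)=O(n^k)$. A partition of this size can be computed from $N^1$, $N^2$ and $B$ in time $O(n^k\log n)$.*
2. *The bounds on the partition also hold for any set formed from a fixed number of such coverages by unions, intersections and differences.*
3. *For each $\varepsilon>0$, one can select $O(n^k)$ boxes from (2.1) such that every cube $[y,y+\varepsilon e]\subseteq\mathcal A$ lies in a selected box. Moreover, $w(\mathcal A)>\varepsilon$ holds if and only if some selected box has all edges longer than $\varepsilon$. The constant does not depend on $\varepsilon$.*

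*Proof* By (2.2), the complement of $\mathcal A$ is a union of at most $2n+2m$ orthants, where $2m$ halfspaces account for $B$. The first two statements follow from Theorem 4.5 and Lemma 2.4.

For the third, apply the second statement and Lemma 2.4 to

$$\mathcal A(L,U-\varepsilon e)=\mathcal A\cap(\mathcal A-\varepsilon e).$$

This set is the union of $O(n^k)$ boxes $[l,u-\varepsilon e]$, and we select the corresponding boxes $[l,u]$. The claim on cubes holds because $y\in[l,u-\varepsilon e]$ is equivalent to $[y,y+\varepsilon e]\subseteq[l,u]$. A finite union of boxes has an interior point exactly if one of the boxes has one. So both conditions in the claim on the width say that $\mathcal A(L,U-\varepsilon e)$ has an interior point. □

For comparison with [1,7], we also state the result for cubes.

**Corollary 4.7** *For fixed $m\ge2$, the union of $n$ congruent axis-parallel cubes in $\mathbb R^m$ and its complement can both be partitioned into $O(n^k)$ cells.*

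*Proof* Scale the cubes to side length one, and tile $\mathbb R^m$ by the integer translates of $[0,1)^m$. Each cube meets at most $2^m$ tiles and agrees on each of them with an orthant. Apply Theorem 4.5 on every tile $T$ that meets $n_T\ge1$ cubes. This gives $O(\sum_Tn_T^k)=O(n^k)$ cells.

The union of the other tiles splits into $O(n)$ cells. To see this, take the maximal slabs in the first coordinate that contain no occupied tile, and continue with the next coordinate inside each occupied layer. Each coordinate contributes $O(n)$ cells. □

## 5 Worst-case instances

The following instances are analyzed exactly. We have not carried out numerical experiments.

**Test Instance 1** Let $m\ge3$ and $q\in\mathbb N$, and put $e^{m+1}:=e^1$. For $j\in[k]$ and $t\in\{0,\dots,q\}$ define

$$y^{j,t}:=(t+1)e^{2j-1}+(q+1-t)e^{2j}-(q+2)e^{2j+1}.$$

Let $N$ consist of the $2k(q+1)$ points $\pm y^{j,t}$, and let $B:=[-(q+3)e,(q+3)e]$. All points of $N$ have coordinate sum zero. Hence, they are nondominated for the linear problem (MOP) with $f(x)=x$ and $S=\operatorname{conv}(N)$. We use $N^1=N^2=N$, without claiming that a particular algorithm generates these points.

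**Theorem 5.1** *Let $m\ge3$ be fixed, and consider the coverages (2.2) with $|N^1\cup N^2|\le n$. The largest possible number of boxes in (2.1) is $\Theta(n^{2k})$, and none of these boxes contains another. The largest possible values of $\operatorname{cov}(L,U)$ and $\operatorname{par}(\mathcal A)$ are $\Theta(n^k)$. Test Instance 1 attains all three orders.*

*Proof* If $[l,u]\subseteq[l',u']$, then $l'\le l$ and $u\le u'$, and Definition 2.2 forces equality. The upper bounds on $\operatorname{cov}$ and $\operatorname{par}$ are in Corollary 4.6. Since $|U|=\operatorname{cov}(\{z\},U)$ and $\{z\}=L(\emptyset)$, that corollary also gives the known bound $|U|=O(n^k)$. By symmetry, $|L|\,|U|=O(n^{2k})$.

Now consider Test Instance 1. For $\tau\in[q]^k$ define $c^\tau\in\mathbb R^m$ by

$$c^\tau_{2j-1}:=\tau_j+1,\qquad c^\tau_{2j}:=q+2-\tau_j\qquad(j\in[k]),$$

and $c^\tau_m:=1$ if $m$ is odd. All coordinates of $c^\tau$ lie in $[1,q+1]$.

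The inequality $y^{j,t}<c^\tau$ would require $\tau_j-1<t<\tau_j$, which is impossible. The inequality $-y^{j,t}<c^\tau$ fails because $-y^{j,t}$ has a coordinate equal to $q+2$. So there is a local upper bound $u^\tau\ge c^\tau$.

If $\tau_j<\tau'_j$ for some $j$, then $y^{j,\tau_j}<c^\tau\vee c^{\tau'}$. Hence, no local upper bound lies above two of the points $c^\tau$, and the $q^k$ bounds $u^\tau$ are distinct. As $N=-N$ and $B=-B$, each $-u^\sigma$ is a local lower bound. This gives the $q^{2k}$ distinct boxes $[-u^\sigma,u^\tau]$, all with nonempty interior.

Finally, the $q^k$ points $c^\tau$ belong to $\mathcal A$, and no box in (2.1) contains two of them. Thus, $\operatorname{par}(\mathcal A)\ge\operatorname{cov}(L,U)\ge q^k$. Choose the largest $q$ with $2k(q+1)\le n$. □

**Test Instance 2** Theorem 3.3 has no analogue for $m\ge4$. For $t\in[q]$ let

$$l^t:=(-t,\ t-q-1,\ -1,\dots,-1)^\top,\qquad u^t:=(1,\ 1,\ t,\ q+1-t,\ 1,\dots,1)^\top,$$

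and let $L$ and $U$ be the sets of these points. Then $\mathcal A(L,U)$ is an enclosure for every problem with $\mathcal N\subseteq[-e,e]$. The point $(l^t_1,l^t_2,u^{t'}_3,u^{t'}_4,0,\dots,0)^\top$ lies in $[l^t,u^{t'}]$ and in no other box. Hence, $\operatorname{cov}(L,U)=|L|\,|U|$.

**Test Instance 3** A subfamily with the right union need not show the width. Let $L:=\{(-3,0),(-2,-2),(0,-3)\}$ and $U:=-L$. The width is $4$, and it is attained by the box $[(-2,-2),(2,2)]$. This box is covered by $[(-3,0),(2,2)]$ and $[(-2,-2),(3,0)]$, so it can be omitted. Every other box has an edge of length at most $3$. A termination test should therefore use the selection from the third statement of Corollary 4.6.

## 6 Conclusions

For a fixed number $m\ge3$ of objectives, the coverage generated by $n$ update points can consist of $\Theta(n^{2\lfloor m/2\rfloor})$ boxes. We have shown that the number needed is $\Theta(n^{\lfloor m/2\rfloor})$ in the worst case. This is the worst-case order of the number of local upper bounds alone, so refining the lower bounds as well does not increase the exponent. The same bound holds for partitions of intersections and differences of a fixed number of coverages.

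The results concern the representation of a coverage and do not reduce the number of scalarizations. For three objectives, the proof of Theorem 3.3 is a simple procedure with a moderate constant. The constants of Algorithm 1 are very large, and we do not propose it for practical use in this form. It would be of interest to find a practical method with the same exponent, to maintain the partition while update points are added, and to determine the best constant in Theorem 3.3.

## References

1. Agarwal, P.K., Sharir, M., Steiger, A.: Decomposing the complement of the union of cubes and boxes in three dimensions. Discrete Comput. Geom. **72** (2024)
2. Boissonnat, J.-D., Sharir, M., Tagansky, B., Yvinec, M.: Voronoi diagrams in higher dimensions under certain polyhedral distance functions. Discrete Comput. Geom. **19**, 485–519 (1998)
3. Bringmann, K.: An improved algorithm for Klee's measure problem on fat boxes. Comput. Geom. **45**, 225–233 (2012)
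4. Chan, T.M.: Klee's measure problem made easy. In: Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, pp. 410–419 (2013)
5. Chan, T.M.: Minimum $L_\infty$ Hausdorff distance of point sets under translation: generalizing Klee's measure problem (2023). arXiv:2303.09122
6. Chazelle, B., Shouraboura, N.: Bounds on the size of tetrahedralizations. Discrete Comput. Geom. **14**, 429–444 (1995)
7. Chew, L.P., Dor, D., Efrat, A., Kedem, K.: Geometric pattern matching in $d$-dimensional space. Discrete Comput. Geom. **21**, 257–274 (1999)
8. Dächert, K., Klamroth, K.: A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. J. Glob. Optim. **61**, 643–676 (2015)
9. Dächert, K., Teichert, K.: An improved hyperboxing algorithm for calculating a Pareto front representation (2020). arXiv:2003.14249
10. Dobkin, D.P., Kirkpatrick, D.G.: A linear algorithm for determining the separation of convex polyhedra. J. Algorithms **6**, 381–392 (1985)
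11. Eichfelder, G., Hoff, D.: Enclosures and local lower and upper bound sets in multiobjective optimization (2026). arXiv:2612.37315
12. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**, 195–227 (2021)
13. Eichfelder, G., Warnow, L.: An approximation algorithm for multi-objective optimization problems using a box-coverage. J. Glob. Optim. **83**, 329–357 (2022)
14. Emmerich, M.T.M., Fonseca, C.M.: Computing hypervolume contributions in low dimensions: asymptotically optimal algorithm and complexity results. In: Evolutionary Multi-Criterion Optimization, Lecture Notes in Computer Science, vol. 6576, pp. 121–135. Springer (2011)
15. Kaplan, H., Rubin, N., Sharir, M., Verbin, E.: Efficient colored orthogonal range counting. SIAM J. Comput. **38**, 982–1011 (2008)
16. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**, 767–778 (2015)
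17. Lacour, R., Klamroth, K., Fonseca, C.M.: A box decomposition algorithm to compute the hypervolume indicator. Comput. Oper. Res. **79**, 347–360 (2017)
18. Overmars, M.H., Yap, C.-K.: New upper bounds in Klee's measure problem. SIAM J. Comput. **20**, 1034–1045 (1991)
19. Paterson, M.S., Yao, F.F.: Optimal binary space partitions for orthogonal objects. J. Algorithms **13**, 99–113 (1992)
20. Yang, K., Emmerich, M., Deutz, A., Bäck, T.: Efficient computation of expected hypervolume improvement using box decomposition algorithms. J. Glob. Optim. **75**, 3–34 (2019)
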